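# Hidden Oscillations in Time-Varying Markov Random Fields

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network observed once at each time point has to be estimated by pooling nearby observations. For binary Markov random fields, Kolar and Xing (2009) justify pooling by assuming that couplings and covariances both vary smoothly. We ask how fast other local statistics can move under this assumption. With $p$ nodes of bounded degree, the largest possible speed has order $\sqrt p$. There is a model with a fixed graph, smooth couplings and a covariance matrix affine in time whose Fisher information oscillates order $\sqrt p$ times. This determines, up to constants, the bandwidths at which kernel-smoothed $\ell_1$-penalized logistic regression is guaranteed to be sparsistent: $\log p/n\lesssim h\lesssim p^{-1/2}$. The method needs order $\sqrt p\log p$ observations in the worst case, even with oracle tuning and incoherence at every time. In particular, the sparsistency theorem of Kolar and Xing, with its bandwidth $n^{-1/3}$, holds for $p\lesssim n^{2/3}$ and fails beyond.

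## 1. Introduction

Gene expression time courses, roll-call votes and daily price movements record many variables whose interactions drift. Such data often contain one observation per time point, so the network at a given time must be inferred from observations made at other times. Guarantees for this rest on an assumption that the distribution changes slowly. In high dimensions the assumption is imposed entry by entry, on quantities attached to pairs of variables. It then matters what else the assumption controls.

For a Gaussian field, smooth covariances give smooth local moments. For the Ising model, Kolar and Xing (2009) assume that both the couplings and the covariances have two bounded derivatives. Either family determines the distribution, so one expects the two together to make every local statistic smooth. Their analysis relies on this for the Fisher information of a node, which involves correlations of order higher than two. They conclude that, at bounded degree, the estimator of Kolar et al. (2010) recovers the graph from a number of observations polylogarithmic in $p$. This suggests two questions.

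- *Speed.* If all couplings and covariances are smooth, how fast can the Fisher information change?
- *Cost.* How many observations does the estimator then need?

The main contribution of this paper is to answer both up to constants. The speed can reach order $\sqrt p$ and no more, and the worst-case sample size has order $\sqrt p\log p$.

The example behind the lower bounds contains a counter, which adds up order $p$ slowly drifting spins. One binary digit of the total oscillates at frequency $\sqrt p$. The counter is masked, so that no pair correlation reveals this digit, but the Fisher information of two particular nodes does. The incoherence condition holds for this matrix at every instant and fails for its average over a window. As a result the two nodes, which are non-adjacent and uncorrelated, select each other as neighbors.

Earlier work falls into three groups. For independent and identically distributed data, Ravikumar et al. (2010) proved sparsistency under incoherence. Zhao and Yu (2006), for linear regression, and Bento and Montanari (2009), for Ising models, showed that $\ell_1$ selection fails when incoherence is violated. We use their optimality-condition arguments. Thresholded estimators do not need incoherence (Lokhov et al., 2018; Wu et al., 2019), and Jayakumar et al. (2026) study which orders of correlation suffice for efficient learning.

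For time-varying data, Zhou et al. (2010) and Kolar and Xing (2011) treat smooth Gaussian models, and Le Bars et al. (2020) treat piecewise constant Ising models. We know of no earlier study of the first question above, and no earlier counterexample of this kind to the theorem of Kolar and Xing (2009).

Finally, the construction borrows from the theory of circuits. Reliable computation with bundles of noisy wires is due to von Neumann (1956) and Pippenger (1985), and agreement by a common coin to Rabin (1983). Masking a circuit against a few probes follows Ishai et al. (2003), and our masked gate uses the self-correction identity for low-degree polynomials (Alon et al., 2005). Circuits were embedded in Markov random fields by Bogdanov et al. (2008). Creating interactions by summing out a spin is classical (Fisher, 1959).

Sections 2 and 3 give the model and the estimator. The results are stated in Section 4 and proved in Section 5. Concentration bounds and the proofs of the lemmas are in the appendices.

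## 2. The Model

Let $V$ be a set of $p$ nodes, also called spins. For $t\in[0,1]$ let
$$
\mathbb P_t(x)\propto\exp\Big(\sum_{u<v}\theta^t_{uv}x_ux_v\Big),\qquad x\in\{-1,1\}^V .
$$
We observe independent $x^t\sim\mathbb P_t$ for $t\in\mathcal T_n=\{1/n,\dots,1\}$. Write $\theta_u^t=(\theta^t_{uv})_{v\ne u}$, and let $S^t(u)$ be its support. We always assume $|S^t(u)|\le s$, with $s$ fixed.

The covariance matrix is $\Sigma^t=(\sigma^t_{uv})=\mathbb E_t[XX']$. The conditional mean of $X_u$ given the other spins is $\tanh\langle\theta_u^t,X_{\setminus u}\rangle$. The Fisher information at $u$ is
$$
Q_u^t=\mathbb E_t\big[\eta(X;\theta_u^t)X_{\setminus u}X_{\setminus u}'\big],\qquad \eta(x;\phi)=\operatorname{sech}^2\langle\phi,x_{\setminus u}\rangle .
$$

If $\|\theta_u^t\|_1\le\omega$ for all $u$, then
$$
\Lambda_{\min}(\Sigma^t)\ge\frac{\operatorname{sech}^2\omega}{s+1},\qquad \Lambda_{\min}(Q_u^t)\ge\frac{\operatorname{sech}^4\omega}{s+1}. \tag{2.1}
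$$
Indeed, any unit vector has squared mass at least $1/(s+1)$ on some independent set of the graph. Given the other spins, the spins of that set are independent with variance at least $\operatorname{sech}^2\omega$. The second bound follows from $\eta\ge\operatorname{sech}^2\omega$.

## 3. Estimation Procedure

Fix a time $\tau$, a bandwidth $h\in(0,1]$ and a penalty $\lambda\ge0$. Let $w_t\propto K((t-\tau)/h)$ be probability weights on $\mathcal T_n$. We consider only bandwidths for which they are defined. At each node $u$, the procedure of Kolar et al. (2010) minimizes
$$
\sum_t w_t\Big[\log\cosh\langle\phi,x^t_{\setminus u}\rangle-x_u^t\langle\phi,x^t_{\setminus u}\rangle\Big]+\lambda\|\phi\|_1 . \tag{3.1}
$$
Node $u$ *selects* $v$ if the solution has $\phi_v\ne0$. As in Kolar and Xing (2009), *sparsistency* means that all signed neighborhoods are recovered with probability tending to one. A graph is formed by keeping the pairs selected by either endpoint (max symmetrization) or by both (min symmetrization).

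The score is
$$
g(\phi)=\sum_tw_t\,x^t_{\setminus u}\big(x_u^t-\tanh\langle\phi,x^t_{\setminus u}\rangle\big),
$$
and $\phi$ is a solution exactly when $g(\phi)\in\lambda\,\partial\|\phi\|_1$. We use two elementary facts.

**(F1)** Suppose $\phi$ minimizes (3.1) among vectors supported on $S$, and $|g_v(\phi)|<\lambda$ for $v\notin S$. Then every solution of (3.1) is supported on $S$. By convexity, the objective at $\psi$ exceeds that at $\phi$ by at least $\sum_a(\lambda|\psi_a|-g_a(\phi)\psi_a)$.

**(F2)** If $\lambda\ge1$, zero is the only solution, because the objective is at least $\log\cosh\|\phi\|_1$.

## 4. Main theoretical result

The first three conditions are those of Kolar and Xing. Conditions A1 and A2 concern a time $t$ and are imposed at every node, with $Q=Q_u^t$ and $S=S^t(u)$.

**A1: Dependency.** $\Lambda_{\min}(Q_{SS})\ge C_{\min}$, and the spectrum of $\Sigma^t$ lies in $[D_{\min},D_{\max}]$.

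**A2: Incoherence.** $\|Q_{vS}Q_{SS}^{-1}\|_1\le1-\alpha$ for all $v\notin S\cup\{u\}$.

**A3: Smoothness.** The first two derivatives of every $\theta^t_{uv}$ and every $\sigma^t_{uv}$ are bounded by $M$.

**A4: Kernel.** $K$ is bounded, symmetric, nonnegative and supported in $[-1,1]$. It is nonincreasing on $[0,1]$, and $K(1/2)>0$.

The last sentence of A4 is our addition. The box and Epanechnikov kernels satisfy it. Let $\theta_{\min}$ be the smallest absolute value of a nonzero coupling at time $\tau$. The letters $c,C$ denote positive constants that do not depend on $n,p,\tau,h,\lambda$.

Our examples satisfy stronger conditions. Let $\mathcal M_p$ be the class of paths on $p$ nodes such that:

- the graph and the signs of its couplings do not depend on time;
- the nonzero couplings are bounded away from zero and infinity;
- A3 holds, and A1 and A2 hold at every time;
- $\Sigma^t$ is an affine function of $t$.

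The constants of this class, including $s$, are absolute. They are fixed in Section 5.

**Theorem 1.**

*(a) Under A3, every function $f$ with $|f|\le1$ satisfies $|\partial_t\mathbb E_tf|\le M\sqrt{sp/2}$. The entries of $Q_u^t$ have derivative $O(\sqrt p)$.*

*(b) For all large $p$, there is a path in $\mathcal M_p$ for which one entry of one matrix $Q_u^t$ takes both a value at least $c$ and a value at most $-c$ in every time interval of length $C/\sqrt p$.*

**Theorem 2.** *Let the kernel satisfy A4.*

*(a) Assume A3, and assume A1 and A2 at time $\tau$. If*
$$
h\le\frac c{\sqrt p}\qquad\text{and}\qquad C\Big(h+\sqrt{\frac{\log p}{nh}}\Big)\le\lambda\le c\min(1,\theta_{\min}),
$$
*then all signed neighborhoods at time $\tau$ are recovered with probability at least $1-1/p$.*

*(b) For all large $p$ and every $n$, there is a path in $\mathcal M_p$ with the following property. Fix any $\tau$. With probability $1-o(1)$ as $p\to\infty$, uniformly in $n$ and $\tau$, the following hold simultaneously for all bandwidths*
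$$
h\notin\Big(\frac{c\log p}{n},\ \frac C{\sqrt p}\Big)
$$
*and all choices of solutions of (3.1).*

*(i) For every $\lambda\ge0$, some node selects a non-neighbor, or some edge is selected by neither endpoint.*

*(ii) For every $\lambda\ge C\sqrt{\log p/(nh)}$, some non-edge is selected by both endpoints, or some edge is selected by neither.*

**Remarks:**

1. Theorem 1 of Kolar and Xing (2009) uses $h\asymp n^{-1/3}$ and $\lambda\ge C\sqrt{\log p}\,n^{-1/3}$, and allows $\log p=o(n^{2/3})$ at bounded degree. Part (a) confirms its conclusion for $p\le cn^{2/3}$, provided $\lambda\le c\min(1,\theta_{\min})$. Part (b) disproves it for $p\ge Cn^{2/3}$, under either symmetrization. The step that fails is the $O(h)$ bias bound for the Fisher information in their Appendix A.1.

2. Statement (i) covers tuning by BIC, by cross-validation or by an oracle. It rules out sparsistency, and recovery under max symmetrization, for every penalty. For min symmetrization we make no claim below the range in (ii).

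3. The failure is caused by pooling. For a path in $\mathcal M_p$, the same regression applied to $O(\log p)$ observations from any single time recovers the graph (Ravikumar et al., 2010).

4. The lower bound concerns this procedure, and thresholding repairs it. Suppose $\|\theta^t_u\|_1\le\omega$, $|\partial_t\theta^t_{uv}|\le M$ and $C(h+\sqrt{\log p/(nh)})\le\lambda\le1$. Then with probability $1-1/p$ every solution of (3.1) is within $O(\lambda)$ of $\theta_u^\tau$. This is a routine adaptation of Negahban et al. (2012), included in Appendix B.5.

The interval in part (b) is empty when $n$ is a small multiple of $\sqrt p\log p$. Taking $h=c/\sqrt p$ in part (a) gives the matching bound.

**Corollary 3.** *Consider the paths satisfying A1–A3, with the constants and the lower bound on $\theta_{\min}$ of $\mathcal M_p$, and let $p\to\infty$. If $n\ge C\sqrt p\log p$, a suitable choice of $(h,\lambda)$ is sparsistent on all of them. If $n\le c\sqrt p\log p$, no choice is sparsistent on all of them, even one that depends on the data and the true model.*

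## 5. Proof of the main result

We prove the upper bounds first. We then build the example with high-order interactions, convert it to an Ising model, and verify the assumptions. The table lists the steps.

| Result | Role |
|---|---|
| Lemma 4 | Linearizes the optimality conditions. |
| Lemma 5 | Gives a noisy circuit of size $O(N)$ that oscillates at frequency $\sqrt N$. |
| Lemmas 6 and 7 | Show that small sets of spins cannot detect the circuit. |
| Proposition 8 | Gives affine covariances, and A2 at all but two nodes. |
| Proposition 9 | Shows that at those two nodes A2 holds at each time and fails on average. |

### 5.1 Upper bounds

*Proof of Theorem 1(a).* Put $D=\sum_{u<v}\dot\theta^t_{uv}X_uX_v$. Then $\partial_t\mathbb E_tf=\operatorname{Cov}_t(f,D)$ for every $f$. Applying this to $f=X_uX_v$ gives
$$
\operatorname{Var}_tD=\sum_{u<v}\dot\theta^t_{uv}\dot\sigma^t_{uv}.
$$
The pairs with $\dot\theta^t_{uv}\ne0$ are all edges at times close to, but different from, $t$. So there are at most $sp/2$ of them, and $\operatorname{Var}_tD\le M^2sp/2$. The Cauchy–Schwarz inequality gives the first claim, as in the Cramér–Rao bound. Since $\operatorname{sech}^2$ is 1-Lipschitz, differentiating $\eta$ adds at most $sM$ to the derivative of an entry of $Q_u^t$. ∎

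**Lemma 4.** *Given $s'$, $C_0>0$ and $\epsilon>0$, there are $B$ and $\delta\in(0,1)$ such that the following holds, also for any smaller $\delta$. Let $S\subseteq U\subseteq V\setminus u$ with $|S|\le s'$, and let $\theta$ be supported on $S$. Put $\hat Q=\sum_tw_t\eta(x^t;\theta)x^t_{\setminus u}x^{t\prime}_{\setminus u}$. Let $R$ be a symmetric matrix with entries in $[-1,1]$ and $\Lambda_{\min}(R_{SS})\ge C_0$. Suppose that*
$$
0<\lambda\le\delta,\qquad|g_a(\theta)|\le\delta\lambda,\qquad|\hat Q_{ab}-R_{ab}|\le\delta\qquad(a\in U,\ b\in S).
$$
*Then (3.1) has a unique minimizer $\tilde\theta$ among vectors supported on $S$, and $\|\tilde\theta-\theta\|_1\le B\lambda$. The subgradient $z=g_S(\tilde\theta)/\lambda$ satisfies*
$$
\big|g_v(\tilde\theta)-\lambda R_{vS}R_{SS}^{-1}z\big|\le\epsilon\lambda\qquad(v\in U).
$$

*Proof of Theorem 2(a).* Apply Lemma 4 at each node with $\theta=\theta_u^\tau$, $S=S^\tau(u)$, $U=V\setminus u$, $R=Q_u^\tau$ and $\epsilon=\alpha/2$. We have
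$$
|\mathbb Eg_a(\theta)|\le\max_{|t-\tau|\le h}\|\theta_u^t-\theta_u^\tau\|_1\le2sMh,\qquad|\mathbb E\hat Q_{ab}-R_{ab}|\le Mh\sqrt{sp/2},
$$
the latter by Theorem 1(a). By Lemma 10 in Appendix A, with probability at least $1-1/p$ all these statistics are within $O(\sqrt{\log p/(nh)})$ of their means. The hypotheses of Lemma 4 therefore hold.

Condition A2 gives $|g_v(\tilde\theta)|\le(1-\alpha/2)\lambda$ for $v\notin S$. By (F1), $\tilde\theta$ is the only solution. Its signs are correct because $B\lambda<\theta_{\min}$. ∎

### 5.2 A model with parity checks

An *$\epsilon$-noisy circuit* is an acyclic circuit of two-input NAND gates. Each gate uses its own randomness, and its output has a law depending only on its inputs. The output is wrong with probability at most $\epsilon$. The inputs of the circuit are independent: $N$ *data bits* with law Bernoulli$(\beta)$, and some fair coins.

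**Lemma 5.** *There are absolute constants $\epsilon,c_1,C_1$ such that, for every power of two $N\ge2^{10}$, some circuit with at most $C_1N$ wires and fan-out at most $C_1$ has the following property whenever it is $\epsilon$-noisy. Every interval of values of $\beta$ of length $C_1/\sqrt N$ contains two intervals of length $c_1/\sqrt N$. The output is $1$ with probability at least $3/4$ on the first, and at most $1/4$ on the second.*

We identify a bit $y$ with the sign $(-1)^y$. We use three small Ising models, each on a complete graph.

A *majority clique* has four spins and weight
$$
e^{Jx_3(x_0+x_1+x_2)}\big/\cosh\big(J(x_0+x_1+x_2)\big).
$$
The logarithm of the denominator is an even function of three signs, so it is a constant plus a pair interaction. The products $B=X_0X_1$ and $B'=X_0X_2$ are independent and uniform. Given them, $B''=X_0X_3$ is their AND except with probability at most $e^{-2J}$.

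A *parity clique* has four *ports* $x_1,\dots,x_4$, each coupled with strength $J$ to a fifth spin. Evaluating at port sums $0,2,4$ gives
$$
\log\cosh\Big(J\sum_ix_i\Big)=\text{const}+a_2\sum_{i<j}x_ix_j+a_4\,x_1x_2x_3x_4,
$$
where $a_2=\frac18\log\cosh4J$ and $a_4=a_2-\frac12\log\cosh2J$. Couple each pair of ports with strength $-a_2$. The ports then have law
$$
2^{-4}\big(1+\tanh(a_4)\,x_1x_2x_3x_4\big), \tag{5.1}
$$
and $\tanh a_4\to-1$ as $J\to\infty$.

A *petal* at a node $o$ is a pair $\{b,b'\}$. Both spins are coupled to $o$ with strength $J$, and to each other with strength $-\frac12\log\cosh2J$. Given $X_o$, the product $X_bX_{b'}$ is uniform.

We now define a *base* Ising model $\pi$ and a family of *checks*. A check $\chi_j$ is, up to sign, a product of base spins, and it has a strength $\gamma_j\in(0,1)$. The resulting law is
$$
\nu=\pi\cdot\prod_j(1+\gamma_j\chi_j).
$$

**The circuits.** Let $k$ be a large constant, and take $2(k+1)$ disjoint copies of the circuit in Lemma 5. Represent each wire by four spins that are isolated in $\pi$. The value of the wire is their product.

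For each data bit, add an isolated *source edge* with correlation $(1+t)/3$. Add a check of strength $1/2$, equal to the product of the two endpoints and the wire. The source edges carry the only couplings that depend on time. Coin wires need no check of their own.

For a gate with inputs $Y,Y'$ and output $Y''$, add six *mask* wires $R_1,R_2,R_3,R_1',R_2',R_3'$. Add seven majority cliques, indexed by the nonzero $i\in\mathbb F_2^3$. With $R^i=R_1^{i_1}R_2^{i_2}R_3^{i_3}$, impose the fifteen checks
$$
B_i\,Y R^i,\qquad B_i'\,Y'R'^{\,i},\qquad -Y''\prod_iB_i'', \tag{5.2}
$$
all of the same strength $\gamma$.

Under $\pi$, each of $B_i$, $B_i'$ and $Y''$ is uniform. Reading the gates in order, each factor $1+\gamma\chi$ therefore turns a uniform law into a conditional law, which satisfies the check with probability $(1+\gamma)/2$. Over $\mathbb F_2$,
$$
\sum_{i\ne0}\big(y+\langle r,i\rangle\big)\big(y'+\langle r',i\rangle\big)=yy',
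$$
because a polynomial of degree two sums to zero over $\mathbb F_2^3$. So (5.2) implements a NAND gate with error at most $15(1-\gamma)/2+7e^{-2J}$. Fix $\gamma$ and the coupling $J$ of the majority cliques so that this is at most $\epsilon$.

The data bits have $\beta=1/2-(1+t)/12$. The circuit outputs $Y_1,\dots,Y_{k+1},\bar Y_1,\dots,\bar Y_{k+1}$ are independent, with a common mean $m(t)$. By Lemma 5, every time interval of length $12C_1/\sqrt N$ contains an interval of length $12c_1/\sqrt N$ on which $m\ge1/2$, and another on which $m\le-1/2$.

If the sampling grid is fine enough, each kind of time makes up a fixed fraction of any long run of sampling times. Hence there are absolute constants $q_0,C_2$ such that, when $n\ge C_2\sqrt N$,
$$
m\text{ has variance at least }2q_0\text{ over any run of at least }C_2n/\sqrt N\text{ points of }\mathcal T_n. \tag{5.3}
$$

**The two centers.** Add a node $o$ and attach to it:

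- $3(k+1)$ petals with coupling $J_2$;
- leaves $l_0,\dots,l_k$, each coupled to $o$ with strength $\vartheta>0$;
- a parity clique with coupling $J_1$, called the *stem*, whose ports are $o,c_1,c_2,c_3$.

Split the petals into $k+1$ triples. Let $Z_j$ be the product of $-X_bX_{b'}$ over the $j$th triple, and let $\Pi=-X_{c_1}X_{c_2}X_{c_3}$. Add a second copy of this component, with center $\bar o$ and barred notation. The *readout checks* are
$$
\begin{aligned}
\chi_j&=Y_jZ_jX_{l_0}X_{l_j},&\gamma_j&=k^{-2/3}\qquad(1\le j\le k),\\
\chi_{k+1}&=Y_{k+1}Z_{k+1}X_{l_0}\bar\Pi,&\gamma_{k+1}&=k^{-1/4},
\end{aligned} \tag{5.4}
$$
together with their mirror images, obtained by exchanging barred and unbarred symbols. The constants $k,J_1,J_2,\vartheta$ are chosen in Section 5.4.

Partition the base spins other than $o,\bar o$ into *cells*. These are the single wire spins, source edges, majority cliques, petals, leaves, and stems with the center removed. For a set $\mathcal I$ of checks, write $\chi_{\mathcal I}$ for their product.

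**Lemma 6.** *For every nonempty $\mathcal I$ there are at least three cells $D$ such that $\chi_{\mathcal I}$ has conditional mean zero under $\pi$, given all spins outside $D$.*

In particular $\nu$ has total mass one. Summing over the petals removes the readout checks, so the circuits have the law described above.

### 5.3 Reduction to pair interactions

Each check involves an even number of spins, between 6 and 18. Take a prism graph $\Gamma_j$ (the product of a cycle and an edge) whose vertices are the spins of check $j$. This graph is 3-regular and 3-connected. Place a new spin, a *link*, on each of its edges. Extend $\pi$ by making the links independent and uniform. Base spins and links together are called *hubs*.

A vertex of $\Gamma_j$ and its three links form a *quadruple* $A$. The vertex is the *terminal* of $A$. Let $\chi_A$ be the product of the four spins. We attach the sign of the check to one quadruple, so that $\prod_A\chi_A=\chi_j$.

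Choose $\gamma_A\in(0,1)$ with product $\gamma_j$. For circuit checks take them equal. For readout checks take $\gamma_A=1/2$, except at one quadruple whose terminal is a wire spin. This is possible for large $k$.

For each $A$, add a parity clique $P_A$ and join its four ports to the four spins of $A$, one edge each. By (5.1), the couplings can be chosen so that summing out $P_A$ leaves the factor $1+\gamma_A\chi_A$. This defines our Ising model $\mathbb P_t$. It has $O(kN)$ spins, and its degrees and couplings are bounded independently of $N$. Let $\omega$ bound all $\|\theta^t_u\|_1$.

The hubs have law $\pi\prod_A(1+\gamma_A\chi_A)$. When we expand this product and average over the links, only unions of whole prisms survive. The base spins therefore have law $\nu$.

For a set $F$ of quadruples, let $\chi_F=\prod_{A\in F}\chi_A$.

**Lemma 7.** *Let $a$ be any hub.*

*(i) If $W$ consists of $o,\bar o,a$ and one cell or link, then $\mathbb E_\pi[\chi_F\mid X_W]=0$ for all nonempty $F$.*

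*(ii) If $W$ consists of $o,\bar o,a$, a quadruple $A$ and the cell of its terminal, then $\mathbb E_\pi[\chi_F\mid X_W]=0$ for all nonempty $F$ with $A\notin F$.*

**Proposition 8.** *The matrix $\Sigma^t$ is affine in $t$, and the number of nonzero entries in each row is bounded independently of $N$. At every node other than $o,\bar o$, condition A2 holds at all times with $\alpha=1-\tanh\omega$.*

*Proof.* Fix $u\notin\{o,\bar o\}$ and $v\ne u$. Let $S$ be the neighborhood of $u$, and put $N[u]=S\cup\{u\}$. Let $A_0$ be the quadruple with $u\in P_{A_0}$, or with $u\in A_0$ and $v\in P_{A_0}$. If there is none, put $P_{A_0}=\emptyset$. Let $G'$ be the subgraph induced on the hubs, $N[u]$ and $P_{A_0}$. Write $\mathbb E'$ for the Ising model on $G'$ with the same couplings.

Sum out the spins outside $G'$. A clique $P_A$ with $A\ne A_0$ leaves the factor $1+\gamma_A\chi_A$, with two exceptions.

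- If $u\in A$, its port $u'$ remains. With $\varrho=\tanh\theta_{uu'}$, (5.1) gives the factor
$$
\tfrac12(1+\varrho x_ux_{u'})(1+\varrho^{-1}\gamma_Ax_ux_{u'}\chi_A).
$$
- If $v\in P_A$ and $x_v$ is inserted in the sum, the result is an odd function of the four spins of $A$. It therefore has the form $\sum_{a\in A}x_a(\kappa_a+\kappa_a'\chi_A)$. In this case $u\notin A$.

Put $\tilde X_v=\sum_{a\in A}\kappa_aX_a$ in the second case, and $\tilde X_v=X_v$ if $v\in G'$.

Multiply by a function $f$ of $X_{N[u]}$ and expand in the $\chi_A$ with $A\ne A_0$. Each term containing some $\chi_A$ is a sum of expressions $\mathbb E_\pi[\chi_F\varphi(X_W)]$, with $F$ nonempty and $A_0\notin F$. Here $W$ is as in Lemma 7(ii) if $A_0$ exists, and as in Lemma 7(i) otherwise. These terms vanish, and the same applies to the partition function. Hence
$$
\mathbb E_tf=\mathbb E'f,\qquad\mathbb E_t[fX_v]=\mathbb E'[f\tilde X_v]. \tag{5.5}
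$$

The component of $u$ in $G'$ has bounded size and contains at most one source edge. That edge is a cut edge, with weight $1+\frac{1+t}3x_ax_b$. Flipping one side of it shows that the normalizing constant does not depend on $t$. Taking $f=X_u$ in (5.5), we see that $\sigma^t_{uv}$ is affine in $t$ and vanishes beyond a bounded distance. For the remaining pair, Lemma 7(i) gives $\sigma^t_{o\bar o}=0$.

Every cycle of $G'$ lies in a clique. Thus any $a\notin N[u]$ is either in another component, or is separated from the rest of $N[u]$ by a single $b\in S$. By the Markov property and flip symmetry, $\mathbb E'[X_a\mid X_{N[u]}]$ is zero or a multiple of $X_b$. By (5.5), $\mathbb E_t[X_v\mid X_S]=\langle\zeta,X_S\rangle$ for some vector $\zeta$.

Since $\eta$ is a function of $X_S$, this gives $Q_{vS}Q_{SS}^{-1}=\zeta'$. Finally, for $v\notin N[u]$,
$$
\|\zeta\|_1=\max_x\big|\mathbb E_t[X_v\mid X_S=x]\big|\le\tanh\omega .\qquad∎
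$$

### 5.4 The Fisher information at the centers

By symmetry it suffices to study $o$. Let $S$ be its neighborhood and $S^+=S\cup\{\bar o\}$. The vector $\theta_o$ does not depend on time. For a probability measure $\mu$ on $[0,1]$, put
$$
Q^\mu=\int Q_o^t\,d\mu(t),\qquad\rho^\mu=Q^\mu_{\bar oS}(Q^\mu_{SS})^{-1}.
$$

**Proposition 9.** *There are $k,J_1,J_2,\vartheta$, $\alpha_0\in(0,1/6]$ and $c_0>0$, independent of $N$, such that for every $\mu$:*

*(a) $\|Q^\mu_{vS^+}(Q^\mu_{S^+S^+})^{-1}\|_1\le1-\alpha_0$ for all $v\notin S^+\cup\{o\}$;*

*(b) $\|\rho^\mu\|_1\le1/2$ if $\mu$ is a point mass;*

*(c) $\rho^\mu\operatorname{sign}(\theta_{oS})\ge2$ if $\operatorname{Var}_\mu(m)\ge q_0$.*

*Moreover, $|(Q^t_o)_{l_0l_1}-4c_0m(t)|\le c_0$ for all $t$.*

*Proof.* The vectors in the statement are least-squares regression coefficients under the law $\int\mathbb P_t\,d\mu$, reweighted by $\eta=\eta(X;\theta_o)$. The regressors and $\eta$ depend only on base spins. So we may replace $X_v$ by its conditional mean given the base spins, which we call its *target*.

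*Step 1: the targets.* Flipping the links along a cycle of a prism preserves every $\chi_A$. A link therefore has target zero.

Let $v\in P_A$, where $A$ has terminal $a$ and belongs to check $j$. The conditional mean of $X_v$ given the hubs is a combination of $X_b$ and $X_b\chi_A$ for $b\in A$, with coefficients in $[-1,1]$. The terms in which $b$ is a link average to zero, by the same flips. Also,
$$
\mathbb E[\chi_A\mid\text{base spins}]=\frac{\gamma_A+\gamma_j\chi_j/\gamma_A}{1+\gamma_j\chi_j}.
$$
So the target has the form $X_a(\psi_0+\psi_1\chi_j)$. A base spin is its own target, with $\psi_0=1$ and $\psi_1=0$.

Suppose $a$ belongs to a circuit. Flip its source edge, or its majority clique, or $a$ and one other spin of its wire. This preserves $\pi$, all checks and $X_{S^+}$, and negates the target. The regression is then zero.

It remains to consider spins $a$ in the two components containing the centers. Quadruples with such a terminal have $\gamma_A=1/2$, so the couplings at $P_A$ are absolute constants. For $v\in P_A$ we thus have, with an absolute $\alpha_0\in(0,1/6]$,
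$$
|\psi_0|+|\psi_1|\le\tanh\|\theta_v\|_1\le1-3\alpha_0,\qquad|\psi_1|\le3\gamma_j. \tag{5.6}
$$

The joint law of these two components and the circuit outputs is explicit. It is $\pi$ on the components, times independent outputs of mean $m(t)$, times the readout factors. It depends on $t$ and $N$ only through $m(t)\in[-1,1]$. By (2.1), the regressions are continuous in $\vartheta$, uniformly in $\mu$ and $N$. It suffices to prove the claims with some slack at $\vartheta=0$, keeping the index set $S$ unchanged.

*Step 2: the model at $\vartheta=0$.* Write $S=S_1\cup L$, where $L$ is the set of leaves. The leaves are now uniform under $\pi$, and they can be solved for from (5.4). So the following are independent:

- the non-leaf spins of the two components, which have law $\pi$;
- the circuit outputs;
- the individual readout checks, which have means $\gamma_j$.

The leaves are given by
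$$
X_{l_0}=Y_{k+1}Z_{k+1}\chi_{k+1}\bar\Pi,\qquad X_{l_j}=X_{l_0}Y_jZ_j\chi_j,
$$
and by the mirror formulas.

Flipping all of $L\cup\{\bar o\}\cup\bar S_1$ preserves the law, the checks and $\eta$. Hence $X_{S_1}$ is orthogonal to $(X_L,X_{\bar o})$. Targets with $a\in S_1\cup\bar L$ regress on $X_{S_1}$ alone, and the others on $(X_L,X_{\bar o})$ alone.

If $a\in S_1$, the check is independent of $X_{S_1}$. The only nonzero coefficient is $\psi_0+\gamma_j\psi_1$, at $a$, and (5.6) bounds it. If $a\in\bar L$, the target contains the independent uniform factor $\bar Z_{k+1}$, so the regression is zero.

*Step 3: strong petals and stems.* Let $J_2\to\infty$. Each petal at $o$ has opposite spins with probability $1/2$. Otherwise both its spins equal $X_o$ with probability tending to one. The weight $\eta$ therefore concentrates the reweighted law on the event that all these petals have opposite spins. On that event every $Z_j$ equals 1.

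Next let $J_1\to\infty$. Then $\bar\Pi=X_{\bar o}$ with probability tending to one. Both limits are uniform in $\mu$ and $N$. In the limit,
$$
(X_{l_0},\dots,X_{l_k},X_{\bar o})=X_{l_0}(\xi_0,\dots,\xi_{k+1}),\qquad\xi_0=1,\quad\xi_j=Y_j\chi_j .
$$
Put $\gamma_0=1$. Then $|\mathbb E\xi_i\xi_j|\le\gamma_i\gamma_j$ for $i\ne j$, and $\sum_{j\ge1}\gamma_j^2\to0$ as $k\to\infty$. For large $k$, the limiting Gram matrix has smallest eigenvalue at least $1/2$. The regressions therefore converge. In the limit, any variable with second moment at most one has a coefficient vector of $\ell_2$ norm at most $\sqrt2$.

*Step 4: the limiting regressions.* Put $\bar m=\int m\,d\mu$ and $q=\operatorname{Var}_\mu(m)$. For distinct $i,j\ge1$,
$$
\mathbb E\xi_j=\gamma_j\bar m,\qquad\operatorname{Cov}(\xi_i,\xi_j)=\gamma_i\gamma_jq .
$$
Regressing $\xi_{k+1}$ on $\xi_0,\dots,\xi_k$ gives
$$
\rho_1=\dots=\rho_k=\frac{\gamma_{k+1}\gamma_1q}{1-\gamma_1^2\bar m^2+(k-1)\gamma_1^2q},\qquad\rho_0=\bar m\,(\gamma_{k+1}-k\gamma_1\rho_1).
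$$
For large $k$ the denominator lies in $[1/2,2]$. Therefore
$$
\tfrac12k^{1/12}q\le k\rho_1\le2k^{1/12}q,\qquad|\rho_0|\le k^{-1/4}. \tag{5.7}
$$
This gives (b) and (c), with slack, for large $k$.

Three kinds of target remain for (a).

- *$a\in\bar S_1$.* The conditional mean of $X_a$, given the regressors and checks, is zero for a port of the stem. It is $X_{\bar o}/2$ for a petal spin and for the fifth spin of the stem. That fifth spin lies in no check, and the checks containing petals of $\bar o$ are independent of the regressors. So the $\ell_1$ norm is at most $1/2$.

- *$a\in L$ and $j\le k$.* By (5.6) and the $\ell_2$ bound, the $\ell_1$ norm is at most
$$
|\psi_0|+3k^{-2/3}\sqrt{2(k+2)}\le1-3\alpha_0+O(k^{-1/6}).
$$

- *$a=l_0$ and $j=k+1$.* The variable $\chi_{k+1}-\gamma_{k+1}$ is orthogonal to $\xi_0,\dots,\xi_k$. Its coefficient vector is thus a multiple of $(-\rho,1)$, by a factor of absolute value at most $\sqrt2$. By (5.6) and (5.7), the $\ell_1$ norm for the target is at most
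$$
1-3\alpha_0+3\sqrt2\,k^{-1/4}(1+\|\rho\|_1)=1-3\alpha_0+O(k^{-1/6}).
$$

Finally, $(Q_o^t)_{l_0l_1}/\mathbb E\eta\to\gamma_1m(t)$, and at $\vartheta=0$ the mean $\mathbb E\eta$ does not depend on $t$ or $N$. Choose $k$ large, then $J_1$, then $J_2$. Put $c_0=\gamma_1\mathbb E\eta/4$, evaluated at $\vartheta=0$, and then choose $\vartheta>0$ small. ∎

### 5.5 Lower bounds

Apply Lemma 4 with $s'=|S^+|$, $\epsilon=\alpha_0/2$ and $C_0$ from (2.1). Shrink $\delta$ so that $B\delta$ is less than the absolute value of every nonzero coupling at $o$. Add to the model one isolated edge with correlation $\delta/2$, which we call the *weak edge*. For $N\le cp$ the model has at most $p/2$ spins. Fill it up to $p$ with isolated nodes.

This path lies in $\mathcal M_p$. Proposition 8 and (2.1) give A1, A3, and A2 away from the centers. For A2 at $o$, take $\mu$ to be a point mass. Proposition 9(b) handles $v=\bar o$. For any other $v$, let $\zeta$ be the vector in Proposition 9(a). Then
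$$
Q_{vS}Q_{SS}^{-1}=\zeta_S+\zeta_{\bar o}\,\rho^\mu,
$$
which has $\ell_1$ norm at most $\|\zeta\|_1\le1-\alpha_0$.

*Proof of Theorem 1(b).* Take $N\asymp p$. The claim follows from the oscillation of $m$ and the last statement of Proposition 9. ∎

*Proof of Theorem 2(b).* Let $r$ be the number of sampling times within $h$ of $\tau$, and put $r_0=\frac18\log p$. Take $N$ to be the largest power of two below $c\min(p,n^2)$, with $c$ small enough that $n\ge C_2\sqrt N$. If $n\le r_0$, take $N=2^{10}$ instead; only the first case below then occurs. We work on the event of Lemma 11.

*Short windows.* Suppose $r\le r_0$. This includes every $h\le c\log p/n$. Two isolated nodes then have weighted correlation 1. Either they select non-neighbors or $\lambda\ge1$, and in the latter case nothing is selected, by (F2). This proves (i). In (ii) we automatically have $\lambda\ge1$.

*Long windows.* Now suppose $r>r_0$ and $h\ge C/\sqrt p$. Order the times by distance from $\tau$. Then $w$ is a mixture of the uniform laws on the $j$ nearest times, with masses $j(w_j-w_{j+1})$. By (A.1), the indices $j\le r/(2C_K)$ have total mass at most $1/2$.

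The other indices satisfy $j\ge C_2n/\sqrt N$ when $C$ and $p$ are large. This is because $n/\sqrt N=O(\max(1,n/\sqrt p))$ and $r\ge\max(r_0,nh/2)$. Variance is concave in the measure, so (5.3) gives $\operatorname{Var}_w(m)\ge q_0$.

At $o$, the score $g(\theta_o)$ has mean zero and $\mathbb E\hat Q=Q^w$. Whenever Lemma 4 applies with $R=Q^w$ and $U=S^+$, the minimizer $\tilde\theta$ supported on $S$ has the signs of $\theta_o$. Proposition 9(c) then gives
$$
g_{\bar o}(\tilde\theta)\ge(2-\alpha_0/2)\lambda>\lambda . \tag{5.8}
$$
In that case no solution at $o$ is supported on $S$.

To prove (i), suppose that no node selects a non-neighbor and that the weak edge is selected by an endpoint. Zero is then a solution at every isolated node, so Lemma 11 gives $\lambda\ge\frac18\sqrt{\log p/r}$.

Apply Lemma 10 with $y=\sqrt{\log p}$ to the score and the matrix $\hat Q$ at $o$, restricted to $S^+$, and to the product across the weak edge. There are boundedly many such statistics. With probability $1-o(1)$, simultaneously in $h$, each is within $4C_K(\log p)^{1/4}/\sqrt r\le\delta\lambda/2$ of its mean.

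A one-dimensional solution of (3.1) is nonzero only if $\lambda$ is below the absolute weighted correlation. Selection of the weak edge thus gives $\lambda<\delta/2+\delta\lambda/2$, so $\lambda<\delta$. Lemma 4 now applies, and (5.8) is a contradiction.

To prove (ii), we may assume $\lambda<1$ by (F2). Apply Lemma 10 with $y=4\log p$ to all products of two spins, and to all entries of the scores and of $\hat Q$ at both centers. With probability $1-o(1)$, each is within $\delta\lambda/2$ of its mean throughout the range in (ii).

If $\lambda>\delta$, then $\|g(0)\|_\infty<\lambda$ at both endpoints of the weak edge. By (F1), neither selects it.

If $\lambda\le\delta$, apply Lemma 4 with support $S^+$ and $U=V\setminus o$. Proposition 9(a) and (F1) show that every solution at $o$ is supported on $S^+$. By (5.8) it is not supported on $S$, so $o$ selects $\bar o$. By symmetry $\bar o$ selects $o$. These two nodes are not adjacent. ∎

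## 6. Conclusion

Entrywise smoothness of couplings and covariances allows local statistics of a sparse Ising model to move at speed $\sqrt p$, and no faster. Since incoherence is not preserved by averaging, this speed limits the bandwidth of kernel-smoothed neighborhood selection. The worst-case sample size of the procedure therefore has order $\sqrt p\log p$. Thresholding its output removes the problem.

Our example has very large constants, so we report no simulations, and it uses couplings of both signs. Under Dobrushin's condition, covariances of local functions are summable (Föllmer, 1982), and fast oscillation cannot occur. It would be interesting to know the largest possible speed for ferromagnets and for planar graphs. The sharp dependence on a growing degree $s$ is also open.

## Appendix A. Large deviation inequalities

Order the sampling times by distance from $\tau$, so that $w_1\ge w_2\ge\cdots$. Let $r\ge1$ be the number within distance $h$. Then $nh/2\le r\le2nh+1$. If $r\ge10$, at least $\lfloor nh/2\rfloor\ge r/8$ of them lie within distance $h/2$. By A4, there is a constant $C_K\ge1$ such that
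$$
w_1\le C_K/r. \tag{A.1}
$$
Summation by parts gives, for any numbers $\varepsilon_i$,
$$
\Big|\sum_iw_i\varepsilon_i\Big|\le\frac{C_K}r\max_{j\le r}\Big|\sum_{i\le j}\varepsilon_i\Big|. \tag{A.2}
$$
Group the bandwidths into classes according to the power of two $R$ with $r\le R<2r$. The bandwidths $h\ge p^{-1/2}$ occupy $O(\log p)$ classes.

**Lemma 10.** *Let $|f|\le2$ and $y>0$. With probability at least $1-2e^{-y}$, all bandwidths in a given class satisfy*
$$
\Big|\sum_tw_t\big(f(x^t)-\mathbb E_tf\big)\Big|\le4C_K\sqrt{y/r}.
$$
*Hence the bound holds for all $h\ge p^{-1/2}$ with probability $1-O(e^{-y}\log p)$.*

*Proof.* By Hoeffding's maximal inequality, the first $R$ centered partial sums are at most $\sqrt{8Ry}$ in absolute value, except with probability $2e^{-y}$. Apply (A.2). ∎

**Lemma 11.** *Suppose that at least $p/2$ nodes are isolated at all times, and let $r_0=\frac18\log p$. With probability $1-o(1)$, the largest weighted correlation $\sum_tw_tx_a^tx_b^t$ between two isolated nodes*

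- *equals $1$ for every $h$ with $r\le r_0$, and*
- *is at least $\frac18\sqrt{\log p/r}$ for every $h\ge p^{-1/2}$ with $r>r_0$.*

*Proof.* Take $\lfloor p/4\rfloor$ disjoint pairs of isolated nodes. Their products form independent sequences of uniform signs $\varepsilon_i$, which we extend beyond $n$ if needed. A given sequence equals 1 for all $i\le r_0$ with probability at least $p^{-1/8}$. This proves the first claim.

For the second, fix a class $R>r_0$ and put $d=\sqrt{r_0/R}$. Consider the event
$$
\max_{j\le R}\Big|\sum_{i\le j}(\varepsilon_i-d)\Big|\le\frac{dR}{4C_K}.
$$
If the signs had mean $d$, Kolmogorov's inequality would give this event probability at least $1-16C_K^2/r_0\ge1/2$. On the event, the likelihood ratio satisfies $\prod_{i\le R}(1+d\varepsilon_i)\le e^{2d^2R}=p^{1/4}$. Its probability for uniform signs is therefore at least $p^{-1/4}/2$.

With probability $1-o(1)$, the event occurs for some pair in each of the $O(\log p)$ classes. For that pair, (A.2) gives $\sum_iw_i\varepsilon_i\ge d/2\ge\frac18\sqrt{\log p/r}$. ∎

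## Appendix B. Technical proofs

### B.1 Proof of Lemma 4

Put $B=9s'/C_0$, and consider vectors $\Delta$ supported on $S$ with $\|\Delta\|_1\le B\lambda$. Since $\operatorname{sech}^2$ is 1-Lipschitz, the Hessian of the loss at $\theta+\Delta$ differs from $R$ by at most $(B+1)\delta$ in each entry of $U\times S$. For small $\delta$, its $S\times S$ block has smallest eigenvalue at least $C_0/2$.

When $\|\Delta\|_1=B\lambda$, the objective exceeds its value at $\theta$ by at least
$$
\frac{C_0}{4s'}B^2\lambda^2-2B\lambda^2>0.
$$
By convexity, the restricted minimizer lies inside this ball, and it is unique.

Let $\Delta=\tilde\theta-\theta$. Integrating the Hessian gives $g_a(\tilde\theta)=-R_{aS}\Delta_S+e_a$ for $a\in U$, where $|e_a|\le(1+B(B+1))\delta\lambda$. Eliminating $\Delta_S$ by means of the equations for $a\in S$, we obtain
$$
g_v(\tilde\theta)-\lambda R_{vS}R_{SS}^{-1}z=e_v-R_{vS}R_{SS}^{-1}e_S .
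$$
Since $\|R_{vS}R_{SS}^{-1}\|_1\le s'/C_0$, the claim follows for small $\delta$. ∎

### B.2 Proof of Lemma 5

*Cables.* A *cable* is a set of $w$ wires, with $w$ a power of two. It is *clean with value $b$* if at least 90% of its wires equal $b$.

For every $D\ge3$ and every $w$, there is a $D$-regular bipartite multigraph with $w$ vertices on each side whose nontrivial singular values are at most $2\sqrt{D-1}$ (Marcus et al., 2018). Take $D=20000$ and put a cable on the left side. Each right vertex estimates the fraction of ones by averaging over its neighbors. The mean squared error is at most $1/D$. So all but 0.5% of the estimates are accurate to within $0.1$.

*Organs.* An *organ* maps up to three cables of width $w$ to one cable of width $w'\in\{w/2,w,2w\}$. Its output wires are assigned as evenly as possible to the right vertices. Each applies a fixed function to the estimates at its vertex, using its own NAND circuit of bounded size. At most 3% of the output wires receive an inaccurate estimate.

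The organ *fails* if more than 5% of its output wires are computed wrongly. Given its inputs, this has probability at most $2^{w'}(C\epsilon)^{w'/20}=\kappa^{w'}$, where $\kappa\to0$ as $\epsilon\to0$. By rounding the estimates, an organ that does not fail computes any chosen Boolean function of clean cables, and its output is clean. In particular, organs can widen or narrow a clean cable.

*Cleaning.* We also need to clean an arbitrary cable. In one round, we widen a fresh fair coin into a cable, and feed it to an organ together with the given cable. An output wire is 1 if its estimate for the given cable exceeds a threshold. The threshold is $1/3$ if its estimate for the coin exceeds $1/2$, and $2/3$ otherwise.

Suppose this organ does not fail. A clean input stays clean with the same value, whatever the coin cable is. An arbitrary input becomes clean if the coin cable is clean and agrees with the majority of the input, with ties counted as 1. For small $\kappa$, the coin cable does so with conditional probability at least $1/4$.

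*The counter.* Add the data bits along a binary tree. A node at level $d$ holds a $(d+1)$-bit number, with one cable per bit. At level 0 this is a data bit. For $d\ge1$, the cable width is the least power of two that is at least $d$.

A node widens the cables of its children if needed, and adds the two numbers with a ripple-carry adder made of organs. It then applies $30d$ cleaning rounds to each output cable. This takes $O(d^3)$ wires. The whole tree therefore has $O(N\sum_dd^32^{-d})=O(N)$ wires, and bounded fan-out.

Whatever the inputs of a node are, its outputs are clean, and they carry the correct sum if the inputs were clean, except with probability at most
$$
(d+1)(3/4)^{30d}+Cd^2\kappa^d\le\delta_d:=10^{-3d}.
$$
The inequality holds for all $d\ge1$ once $\epsilon$ is small enough. Put $\delta_0=0$ and $\delta_d'=\delta_d+2\delta_{d-1}$.

*Mean and variance.* Decode every cable by majority. At a node of level $d$, let $E$ be its number minus the sum of its children's numbers. Then $|E|\le2^{d+1}$, and $E\ne0$ with probability at most $\delta_d'$ given the data bits. The node depends on $2^d$ data bits, so $|\partial_\beta\mathbb EE|\le2^{2d+2}\delta_d'$. For the number $T$ at the root, this gives
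$$
|\partial_\beta\mathbb ET-N|\le N\sum_{d\ge1}2^{d+2}\delta_d'\le N/2. \tag{B.1}
$$

Let $\varsigma_d$ be the largest standard deviation of a number at level $d$. The two children of a node are independent, so $\varsigma_d\le\sqrt2\,\varsigma_{d-1}+2^{d+1}\sqrt{\delta_d'}$. Hence
$$
\sqrt{\operatorname{Var}T/N}\le\tfrac12+\sum_{d\ge1}2^{d/2+1}\sqrt{\delta_d'}\le1 .
$$

*The output.* Let $H$ be the power of two in $[16\sqrt N,32\sqrt N)$. Narrow the root cable of weight $H$ to a single wire, which is the output. The narrowing fails with probability at most $2\kappa$.

Suppose $\mathbb ET\in[(j+\frac14)H,(j+\frac34)H]$ for an integer $j$. By Chebyshev's inequality, the output equals $j\bmod2$ with probability at least $1-\frac1{16}-10^{-3}-2\kappa\ge\frac34$. By (B.1), every interval of $\beta$ of length $6H/N$ contains the preimages of two consecutive such ranges. Each preimage has length at least $H/(3N)$. ∎

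### B.3 Proof of Lemma 6

If $\mathcal I$ contains a readout check, take its three petals. They occur in no other check, and each contributes a product $X_bX_{b'}$ of conditional mean zero.

Otherwise, order the data inputs and gates topologically, and consider the last one with a check in $\mathcal I$. If the check defining its output wire is in $\mathcal I$, that wire occurs exactly once in $\chi_{\mathcal I}$. Its four spins are then suitable cells.

In the remaining case the last element is a gate, and only checks of the first two types in (5.2) occur for it. Suppose that the first type occurs, with index set $I$; the other case is symmetric. If $\sum_{i\in I}i\ne0$, some mask wire occurs an odd number of times, and its four spins are suitable.

If the sum is zero, then $|I|\ge3$, because the indices are distinct and nonzero. Each majority clique $i\in I$ contributes $B_i$ or $B_iB_i'$. Both have mean zero, so these cliques are suitable. ∎

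### B.4 Proof of Lemma 7

A link joining a quadruple in $F$ to one outside $F$ occurs exactly once in $\chi_F$. If such a link lies outside $W$, the conditional mean is zero.

For (i), $W$ contains at most two links, and every cut of a prism has at least three edges. So we may assume that $F$ is a union of whole prisms. Then $\chi_F=\chi_{\mathcal I}$ with $\mathcal I$ nonempty. Since $W$ meets at most two cells, one of the cells in Lemma 6 avoids $W$, and the claim follows.

For (ii), the only possible link in $W$ outside $A$ is $a$. After deleting the vertex $A$, every prism is still 2-connected, so each of its cuts has at least two edges. We may therefore assume that $F$ contains all or none of each remaining prism. Then $\chi_F$ equals $\chi_{\mathcal I}$ or $\chi_{\mathcal I}\chi_A$, with $\mathcal I$ nonempty. The factor $\chi_A$ is a function of $X_W$, and $W$ again meets at most two cells. Lemma 6 completes the proof. ∎

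### B.5 Proof of Remark 4

Let $\hat\Sigma=\sum_tw_tx^tx^{t\prime}$. As in Section 5.1, with probability $1-1/p$ we have $\|g(\theta_u^\tau)\|_\infty\le\lambda/2$ at every node, and the entries of $\hat\Sigma-\mathbb E\hat\Sigma$ are at most a small constant.

Let $\hat\theta$ be a solution. Put $\Delta=\hat\theta-\theta_u^\tau$ and $S=S^\tau(u)$. Let $\mathcal R\ge0$ be the remainder in the first-order expansion of the loss around $\theta_u^\tau$. Optimality gives
$$
\mathcal R\le\tfrac\lambda2\|\Delta\|_1+\lambda\big(\|\theta_u^\tau\|_1-\|\hat\theta\|_1\big)\le\tfrac{3\lambda}2\|\Delta_S\|_1-\tfrac\lambda2\|\Delta_{S^c}\|_1 .
$$
Hence $\|\hat\theta\|_1\le3\omega$ and $\|\Delta\|_1\le4\sqrt s\|\Delta\|_2$. By (2.1),
$$
\mathcal R\ge\tfrac12\operatorname{sech}^2(3\omega)\,\Delta'\hat\Sigma_{\setminus u}\Delta\ge c\|\Delta\|_2^2 .
$$
Combining the two displays gives $\|\Delta\|_2=O(\lambda)$. ∎
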